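# Universal Dynamics and the Limits of Finite-Sample Trajectory Recovery for Kernel Recursive Feature Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

A recursive feature machine (RFM) fits a kernel ridge predictor, replaces the metric inside the kernel by a power of that predictor's average gradient outer product (AGOP), and repeats. Regularized linear RFM minimizes a convex objective, converges, and follows its infinite-data trajectory at all times. We show that all three properties can fail for nonlinear RFM. With standard Gaussian inputs and the Gaussian or Laplace kernel, RFM started at the identity can simulate an arbitrary smooth dynamical system, selected by a scalar polynomial multi-index teacher. This holds for every positive ridge, smoothing parameter and matrix power. For an open set of teachers, the trajectory computed from $n$ samples follows the population trajectory for about $\log_4 n$ iterations and then separates from it. Damping the update does not restore convergence in general. By contrast, for uniform inputs on a torus and a mean-one kernel, population RFM is a majorization–minimization method. There, for every teacher and almost every smoothing parameter, it converges linearly and is recovered uniformly in time at rate $n^{-1/2}$.

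## 1 Introduction

Recursive feature machines were introduced by Radhakrishnan et al. (2024) to give kernel methods the feature learning observed in neural networks. The algorithm is a fixed-point iteration that sets the kernel's metric equal to a function of the AGOP of the fitted predictor. It was not derived from an objective, so its long-run behavior is a basic question.

For linear predictors this behavior is understood. Radhakrishnan, Belkin and Drusvyatskiy (2025) identified linear RFM with iteratively reweighted least squares (IRLS). Cheng, Kiani, Lu and Radhakrishnan (2026) described the regularized population trajectory by a convergent scalar recursion. For isotropic inputs and a low-rank teacher, they proved that the empirical trajectory stays within $O(\sqrt{d/n})$ of it forever. They asked whether the nonlinear trajectory can also be described and uniformly controlled when one sample is reused.

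We study this problem for kernel RFM, through three questions.

1. **Exact dynamics:** *Which trajectories can the learned metric follow?*
2. **Finite-sample trajectory recovery:** *For how many iterations do $n$ samples determine the population trajectory?*
3. **Convergence:** *When does RFM decrease an objective and converge?*

**Main contributions.**

1. **Universal dynamics.** For Gaussian inputs and a family of polynomial teachers, Proposition 4 computes the high-dimensional limit of the RFM map. Theorem 5 shows that this map can simulate any smooth map with a trapping region, one step per iteration. Hence RFM need not converge or decrease any objective. Theorem 7 shows that damped RFM can follow an arbitrary vector field.

2. **A logarithmic recovery horizon.** Theorem 9 gives an open set of teachers for which about $4^T$ samples are necessary and sufficient to recover $T$ iterations. This answers the question of Cheng et al. negatively, for isotropic inputs and a teacher that depends on nine coordinates.

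3. **An objective and uniform recovery for uniform inputs.** On the torus, Proposition 2 gives an explicit objective that population RFM decreases. Theorem 3 and Corollary 8 prove linear convergence and uniform-in-time recovery for every square-integrable teacher, for almost every smoothing parameter.

The teachers in the first two results are worst-case constructions. Their norm is polynomial in $d$, and the fitted predictor explains little of their variance. The results rule out a general stability theory but make no claim about typical datasets.

**Relation to adjacent theory.** Zhu et al. (2025) analyze finitely many iterations of a diagonal variant of RFM on fresh samples. Zhu et al. (2026) prove subspace recovery from the AGOP of one kernel fit. Boix-Adserà et al. (2025) derive a different feature update from first-order optimality conditions. Kümmerle, Masak and Stöger (2026) give convergence rates for nuclear-norm IRLS. We know of no earlier universality theorem or descent objective for the nonlinear AGOP iteration.

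Universality theorems are known for competing species (Smale, 1976), potential wells (Tao, 2017) and learning in games (Andrade, Frongillo and Piliouras, 2021). We use the classical device of encoding a map $F$ in the scalar function $\langle z',F(z)\rangle$, as in the cotangent lift of Hamiltonian mechanics. Near-linearity of kernels in high dimension goes back to El Karoui (2010). Our positive results combine the concave–convex procedure (Yuille and Rangarajan, 2003), a version of Struwe's monotonicity trick (Struwe, 1988), and the burn-in argument of Cheng et al.

**Organization.** Section 2 defines the algorithm. Sections 3 and 4 treat the population dynamics for uniform and Gaussian inputs. Section 5 treats finite samples. The longer proofs are in Appendix A.

## 2 Regularized kernel RFM

The data are i.i.d. pairs $(x_i,y_i)$ with $y_i\in\mathbb R^p$ and $\mathbb E|y|^2<\infty$. The teacher is $g(x)=\mathbb E[y\mid x]$. Fix $\lambda,\epsilon,s>0$ and kernels $K_M$ indexed by positive definite $d\times d$ matrices $M$. Starting from $M_0=I$, RFM iterates

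$$
\boxed{
\begin{aligned}
&\textbf{Predictor fit:}&& f_{n,M}=\arg\min_f\ \frac1n\sum_{i=1}^n|y_i-f(x_i)|^2+\lambda\|f\|_{K_M}^2,\\
&\textbf{AGOP:}&& G_n(M)=\frac1n\sum_{i=1}^n\nabla f_{n,M}(x_i)\nabla f_{n,M}(x_i)^\top,\\
&\textbf{Feature update:}&& M_{t+1}=\Phi_n(M_t):=\bigl(G_n(M_t)+\epsilon I\bigr)^s .
\end{aligned}}
\tag{1}
$$

Here $\nabla f\in\mathbb R^{d\times p}$. We set $\nabla_xK_M(x,x')=0$ at $x=x'$, as is usual for the Laplace kernel. The original RFM has $s=1$. The kernel $x^\top Mx'$ with $s=1/2$ gives the algorithm of Cheng et al., whose representation is $B_t=M_t^{1/2}$.

Replacing averages by expectations defines $f_M$, $G$, $\Phi$ and the population trajectory $\bar M_t$. Thus $f_M=(T_M+\lambda)^{-1}T_Mg$, where $T_M$ is the integral operator of $K_M$. We write $m:=\epsilon^s$ for the smoothing floor.

**Gaussian inputs.** Here $x\sim N(0,I_d)$ and

$$K_M(x,x')=k\bigl((x-x')^\top M(x-x')/d\bigr).$$

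We assume that $k$ is nonconstant, that $k(u)=\mathbb Ee^{-\Lambda u}$ for a random variable $\Lambda\ge0$, and that $\sqrt u\,|k'(u)|$ is bounded. Examples are the Gaussian profile $e^{-u}$ and the Laplace profile $e^{-\sqrt u}$. Since $\Lambda^je^{-\Lambda u/2}\le C_ju^{-j}$, for $u>0$ and $j\ge0$ we have

$$k^{(j)}(u)\ne0,\qquad |k^{(j)}(u)|\le C_ju^{-j},\qquad |k^{(j+1)}(u)|\le C_ju^{-j-1/2}.\tag{2}$$

**Uniform inputs.** Here $x$ is uniform on $(\mathbb R/2\pi\mathbb Z)^d$. The kernel is the Gaussian or Laplace kernel above, periodized and divided by its mean. By Poisson summation, $T_M$ multiplies the Fourier coefficient at $\omega\in\mathbb Z^d$ by $\hat k(\omega^\top M^{-1}\omega)$, where

$$\hat k(u)=e^{-du/4}\qquad\text{or}\qquad \hat k(u)=(1+du)^{-(d+1)/2}.$$

Throughout, $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ the operator norm. The symbol $\mathcal K$ denotes a region $\{M:a^{-1}I\preceq M\preceq aI\}$. The $C^1(\mathcal K)$ norm bounds a function and its derivatives $\partial_H$ in all symmetric directions with $\|H\|\le1$.

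In both input models, a single update is statistically stable.

**Lemma 1 (Sampling error of one update).** *Fix the data distribution and $\mathcal K$. The map $G$ is smooth, and it depends continuously on $g\in L^2$ in the $C^1(\mathcal K)$ norm. Moreover,*

$$\mathbb E\|G_n-G\|_{C^1(\mathcal K)}\le Cn^{-1/2},\qquad\text{and hence}\qquad\|\Phi_n-\Phi\|_{C^1(\mathcal K)}=O_{\mathbb P}(n^{-1/2}).$$

## 3 Optimization endpoint for uniform inputs

In this section the inputs are uniform and $0<s\le1$. Put $\psi=\hat k/(\hat k+\lambda)$, a positive decreasing function. Let $\phi_s(u)=\frac{s}{1-s}u^{(1-s)/s}$ for $s<1$ and $\phi_1(u)=\log u$. Define

$$\mathcal J(M)=\sum_{\omega}|\hat g(\omega)|^2\int_0^{\omega^\top M^{-1}\omega}\psi(u)^2\,du+\epsilon\operatorname{tr}M^{-1}+\operatorname{tr}\phi_s(M).$$

For $s=1/2$, the last two terms are those of the variational form of the smoothed trace norm used in IRLS.

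**Proposition 2 (Exact map and descent).** *For every teacher,*

$$G(M)=\sum_\omega|\hat g(\omega)|^2\,\psi(\omega^\top M^{-1}\omega)^2\,\omega\omega^\top.\tag{3}$$

*If $M\preceq M'$, then $\Phi(M)\preceq\Phi(M')$. For $\epsilon$ in a compact subset of $(0,\infty)$, the population trajectories stay in one region $\mathcal K$, and for some $c>0$,*

$$\mathcal J(\bar M_{t+1})\le\mathcal J(\bar M_t)-c\,\|\bar M_{t+1}^{-1}-\bar M_t^{-1}\|_F^2.$$

*Proof.* The predictor has Fourier coefficients $\psi(\omega^\top M^{-1}\omega)\hat g(\omega)$, so Parseval's identity gives (3). Increasing $M$ decreases $\omega^\top M^{-1}\omega$ and therefore increases every term of (3). By the Löwner–Heinz theorem, $A\mapsto A^s$ preserves order for $s\le1$. Hence $\Phi$ preserves order.

The function $u\psi(u)^2$ is bounded and vanishes at zero. Dominated convergence gives $\operatorname{tr}G(aI)/a\to0$ as $a\to\infty$. For large $a$ we thus have $G(aI)+\epsilon I\preceq aI$ and $\epsilon^s\ge1/a$. Order preservation then makes $\mathcal K$ invariant.

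In the variable $N=M^{-1}$, the first two terms of $\mathcal J$ are concave, with gradient $G(M)+\epsilon I$. The last term is $\operatorname{tr}\chi(N)$ with $\chi'(u)=-u^{-1/s}$, and it is strongly convex on $\mathcal K$. Linearizing the concave part at $\bar M_t^{-1}$ gives a majorizer of $\mathcal J$. Up to a constant, it is

$$N\longmapsto\langle G(\bar M_t)+\epsilon I,N\rangle+\operatorname{tr}\chi(N).$$

Its minimizer solves $N^{-1/s}=G(\bar M_t)+\epsilon I$, so it is $\bar M_{t+1}^{-1}$. Strong convexity gives the stated decrease. ∎

Since $\mathcal J$ need not be convex, descent alone does not make the limit stable. Stability comes from order preservation.

**Theorem 3 (Linear convergence).** *Fix $g$, $\lambda$ and $s\le1$. For Lebesgue-almost every $\epsilon>0$, the sequence $\bar M_t$ converges geometrically to a fixed point $M_\star$ at which $D\Phi(M_\star)$ has spectral radius less than one.*

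*Proof.* Restrict $\epsilon$ to a compact interval and put $X_t=\partial_\epsilon\bar M_t$. The linear map $A_t=D\Phi(\bar M_t)$ preserves positive semidefiniteness, because $\Phi$ preserves order. We have $X_0=0$ and

$$X_{t+1}=A_tX_t+s\bigl(G(\bar M_t)+\epsilon I\bigr)^{s-1}\succeq A_tX_t+cI,\qquad c=sa^{s-1}.\tag{4}$$

Thus $X_t\succeq0$. Since $\bar M_t\in\mathcal K$, also $\int\operatorname{tr}X_t\,d\epsilon\le da$ for every $t$. By Fatou's lemma, $\liminf_t\operatorname{tr}X_t<\infty$ for almost every $\epsilon$. Fix such an $\epsilon$.

Choose $t_j\to\infty$ such that $X_{t_j}\preceq CI$ and $\bar M_{t_j}$ converges to some $M_\star$. Proposition 2 shows that the increments of $\bar M_t$ tend to zero. Hence $M_\star$ is a fixed point, and $\bar M_{t_j-i}\to M_\star$ for every fixed $i$.

Put $A=D\Phi(M_\star)$. Unrolling (4) backwards from $t_j$ and letting $j\to\infty$ gives

$$c\sum_{i=0}^{N}A^i(I)\preceq CI\qquad\text{for every }N.$$

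Therefore $A^i(I)\to0$. Every symmetric $H$ lies between $-\|H\|I$ and $\|H\|I$, so $\|A^i(H)\|\le\|H\|\,\|A^i(I)\|$. This shows that $A$ has spectral radius less than one.

In a suitable norm, $\Phi$ is then a contraction on a ball about $M_\star$. The trajectory enters this ball, so it converges geometrically. ∎

## 4 Exact population dynamics for Gaussian inputs

Now the inputs are Gaussian and $\lambda,\epsilon,s>0$ are arbitrary. Identify $\mathbb R^r$ with the first $r$ coordinates of $\mathbb R^d$. A subscript $[r]$ denotes restriction of a vector or matrix to these coordinates.

For a polynomial $Q$ on $\mathbb R^r$, let $\mathrm{He}[Q]$ be obtained by replacing each monomial $\prod_i\xi_i^{\alpha_i}$ by the Hermite product $\prod_i\mathrm{He}_{\alpha_i}(x_i)$. Given homogeneous polynomials $Q_j$ of degree $2j-1$, consider the teacher

$$g=\sum_{j=1}^Jd^{\,j}\,\mathrm{He}[Q_j].\tag{5}$$

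Set $\tau(M)=2\operatorname{tr}M/d$ and $c_j(\tau)=-2^jk^{(j)}(\tau)/\lambda$, which is nonzero by (2). Define

$$w(M)=M\sum_{j=1}^Jc_j(\tau(M))\ \mathbb E_{\xi\sim N(0,M_{[r]})}\nabla Q_j(\xi).\tag{6}$$

**Proposition 4 (Limiting population map).** *For fixed $(Q_j)$ and $a$, as $d\to\infty$,*

$$\|G-ww^\top\|_{C^1(\mathcal K)}+\|\Phi-(ww^\top+\epsilon I)^s\|_{C^1(\mathcal K)}=O(d^{-1/2}).$$

*For a fixed number of outputs of the form (5), the same holds with $ww^\top$ summed over outputs.*

The predictor is thus nearly linear, with slope $w(M)$. Each high-degree component of the teacher contributes to this slope through a polynomial in $M$. These polynomials give enough freedom to prescribe the dynamics.

Let $U\subset\mathbb R^\ell$ be compact. Let $F$ be smooth near $U$ with $F(U)\subset\operatorname{int}U$, and let $z_*\in\operatorname{int}U$. After a translation, assume that the first coordinate is positive on $U$. Split the first $r=3\ell$ coordinates into three blocks, indexed modulo $3$. Let $\iota_i:\mathbb R^\ell\to\mathbb R^d$ be the inclusion of block $i$.

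**Theorem 5 (Universality).** *For every $\delta>0$ there are $J,d_0,a$ and $\eta>0$ such that, for each $d\ge d_0$, some scalar teacher of the form (5) has the following property. Suppose $\sup_{\mathcal K}\|\hat\Phi-\Phi\|\le\eta$, and let $\hat M_t$ be the iterates of $\hat\Phi$ from $I$. Then $\hat M_t\in\mathcal K$, and there are points $z_t\in U$ with $z_1=z_*$ such that, for all $t\ge1$,*

$$\bigl\|\hat M_t-mI-(\iota_tz_t)(\iota_tz_t)^\top\bigr\|\le\delta,\qquad |z_{t+1}-F(z_t)|\le\delta.\tag{7}$$

The theorem applies to the population map. By Lemma 1, it also applies to $\Phi_n$ with probability tending to one as $n\to\infty$. The leading learned feature carries the state $z_t$, and each iteration applies $F$ once.

**From gradient maps to arbitrary maps.** A scalar teacher produces metrics close to $mI+bb^\top$. On these metrics, (6) becomes $(mI+bb^\top)\nabla V(b)$, where $V$ can be any odd polynomial. A general map $F$ is not a gradient. However, the gradient of $\langle z',F(z)\rangle$ at $z'=0$ is $(0,F(z))$, so a gradient can write $F(z)$ into a second block.

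This operation also sends errors in the second block back to the first. With three blocks used in rotation, the next step erases those errors to first order. The simulation is therefore stable for all time.

**Corollary 6 (No convergence and no objective).** *In Theorem 5, take $\delta<\frac12\min_U|z|^2$ and let $\hat\Phi$ be continuous. Then $\hat M_t$ does not converge. No continuous function of the metric strictly decreases under $\hat\Phi$ at every point that is not fixed.*

*Proof.* The vectors $\iota_tz_t$ and $\iota_{t+1}z_{t+1}$ are orthogonal, so (7) bounds $\|\hat M_{t+1}-\hat M_t\|$ away from zero. A function as in the statement would converge along the trajectory. It would then take equal values at an accumulation point and at its image, so that point would be fixed. This contradicts the lower bound on the increments. ∎

One might attribute this behavior to overshooting and try to remove it by damping. With several outputs, that also fails.

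**Theorem 7 (Universality under damping).** *Let $F:[0,1]^\ell\to(0,1)^\ell$ be continuous and let $\delta>0$. For all large $d$ there are a multi-output polynomial teacher and an affine map $z(\cdot)$ with the following property. For every sequence $\alpha_t\in(0,1]$, the iteration*

$$M_0=mI,\qquad M_{t+1}=(1-\alpha_t)M_t+\alpha_t\Phi(M_t)$$

*has $z_t:=z(M_t)\in[0,1]^\ell$, with $z_0=0$ and*

$$\bigl|z_{t+1}-z_t-\alpha_t(F(z_t)-z_t)\bigr|\le\alpha_t\delta.$$

*The same holds for $\Phi_n$ with probability tending to one. For a suitable $F$ and $\delta$, the iteration fails to converge for every schedule with $\sum_t\alpha_t=\infty$.*

This theorem starts at the floor $mI$, which is the identity when $\epsilon=1$.

## 5 Finite-sample trajectory recovery

In this section $d$ is fixed and $n\to\infty$. Every iteration uses the same sample. For uniform inputs, the conclusion of the linear theory persists.

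**Corollary 8 (Uniform recovery for uniform inputs).** *For almost every $\epsilon$, in the setting of Theorem 3,*

$$\sup_{t\ge0}\|M_t-\bar M_t\|=O_{\mathbb P}(n^{-1/2}).$$

*With probability tending to one, $M_t$ also converges geometrically.*

*Proof.* Use a norm in which $\Phi$ is a $\rho$-contraction on a closed ball $\mathcal B$ about $M_\star$. From some time $T$ on, $\bar M_t$ lies in the concentric ball of half the radius. Choose $\mathcal K$ to contain $\mathcal B$ and the trajectory in its interior. Put $\Delta_n=\|\Phi_n-\Phi\|_{C^1(\mathcal K)}$.

For small $\Delta_n$, Lipschitz continuity bounds the trajectory error $e_t$ by $C\Delta_n$ up to time $T$. Afterwards, $e_{t+1}\le\rho e_t+C\Delta_n$ while $M_t\in\mathcal B$. By induction $M_t$ stays in $\mathcal B$ and $\sup_te_t\le C'\Delta_n$. For small $\Delta_n$, the map $\Phi_n$ is also a contraction of $\mathcal B$. Lemma 1 completes the proof. ∎

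For Gaussian inputs, recovery can end after logarithmically many steps.

**Theorem 9 (Logarithmic recovery horizon).** *Let $x\sim N(0,I_d)$ and $y=g(x)+\xi$, with independent noise $\xi\sim N(0,\sigma^2)$ and $\sigma>0$. Fix $\lambda,\epsilon,s>0$ and $\gamma\in(0,1)$. For all large $d$ there is a polynomial in nine coordinates such that every teacher $g$ in an $L^2$ neighborhood of it satisfies the following.*

1. *In probability, $\max_{t\le(1-\gamma)\log_4n}\|M_t-\bar M_t\|\to0$.*
2. *With probability tending to one, the leading eigendirections of $M_t$ and $\bar M_t$ are more than $45^\circ$ apart at some time $t\le(1+\gamma)\log_4n$.*
3. *There are teachers $g_n$ whose population trajectories separate from that of $g$ as in part 2, although the laws of $n$ samples under $g_n$ and $g$ are $o(1)$ apart in total variation.*

Part 3 shows that data reuse is not the cause. No estimator based on $n$ samples can recover the population trajectory past this horizon uniformly over the neighborhood.

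**Remark (Normalizations).** Theorems 5 and 9 also hold for two variants of (1).

- *Mean-one kernel.* Dividing $K_M$ by its mean multiplies $\lambda$ by a factor equal to $k(\tau)+O(d^{-1/2})$ in $C^1(\mathcal K)$. Proposition 4 then holds with $c_j(\tau)/k(\tau)$ in place of $c_j(\tau)$. The later proofs use only that these coefficients are smooth and nonzero. So the normalization of Section 3 does not by itself give stability.
- *Trace normalization.* For the teachers (5), the update $d(G+\epsilon I)/\operatorname{tr}(G+\epsilon I)$ of Zhu et al. (2026) is within $O(d^{-1/2})$ of $I+G/\epsilon$ in $C^1(\mathcal K)$. After rescaling the labels, this is the case $s=\epsilon=1$.

## 6 Discussion

Each nonlinear RFM update is accurate to order $n^{-1/2}$. Whether this accuracy persists depends on the population dynamics. For uniform inputs those dynamics preserve order and decrease an objective. For Gaussian inputs they can be arbitrary. Three questions remain.

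1. **Teachers that are fitted well.** Our constructions rely on large high-degree components that the kernel barely fits. Does RFM converge on Gaussian inputs once the residual is small?
2. **Dimension dependence on the torus.** The constants in Corollary 8 depend on $d$, $g$ and $\epsilon$, and our proof does not bound them. Explicit bounds for sparse teachers would give a sample complexity theorem.
3. **Architectures.** Any architecture that contains (1) as a special case inherits the negative results. Can weight sharing supply enough symmetry to preserve order?

## References

- G. Andrade, R. Frongillo and G. Piliouras. Learning in matrix games can be arbitrarily complex. *COLT*, 2021.
- E. Boix-Adserà, N. Mallinar, J. B. Simon and M. Belkin. The Features at Convergence Theorem. arXiv:2507.05644, 2025.
- A. Cheng, B. T. Kiani, Y. M. Lu and A. Radhakrishnan. Exact dynamics and finite-sample trajectory recovery of linear recursive feature machines. arXiv:2610.09196, 2026.
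- N. El Karoui. The spectrum of kernel random matrices. *Annals of Statistics*, 2010.
- C. Kümmerle, T. Masak and D. Stöger. Tight majorizations and convergence rates of nuclear norm minimization IRLS. arXiv:2608.23765, 2026.
- A. Radhakrishnan, D. Beaglehole, P. Pandit and M. Belkin. Mechanism for feature learning in neural networks and backpropagation-free machine learning models. *Science*, 2024.
- A. Radhakrishnan, M. Belkin and D. Drusvyatskiy. Linear recursive feature machines provably recover low-rank matrices. *PNAS*, 2025.
- S. Smale. On the differential equations of species in competition. *Journal of Mathematical Biology*, 1976.
- M. Struwe. The existence of surfaces of constant mean curvature with free boundaries. *Acta Mathematica*, 1988.
- T. Tao. On the universality of potential well dynamics. *Dynamics of PDE*, 2017.
- A. Yuille and A. Rangarajan. The concave-convex procedure. *Neural Computation*, 2003.
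- L. Zhu, D. Davis, D. Drusvyatskiy and M. Fazel. Iteratively reweighted kernel machines efficiently learn sparse functions. arXiv:2505.08277, 2025.
- L. Zhu, D. Davis, D. Drusvyatskiy and M. Fazel. Average gradient outer product in kernel regression provably recovers the central subspace for multi-index models. arXiv:2605.15082, 2026.

## Appendix A. Supplementary proofs

**Roadmap.** Sections A.1 and A.2 compare the empirical, population and limiting maps in $C^1$. Section A.3 shows how to prescribe the limiting map. Section A.4 builds the simulation, and Section A.5 measures how nearby trajectories separate. Section A.6 treats damping.

We use throughout that $A\mapsto A^s$ has bounded first and second derivatives on $\{\epsilon I\preceq A\preceq CI\}$. By the Cauchy integral formula, these operator-norm bounds do not depend on $d$. Hence $C^1$ estimates for an AGOP transfer to the feature update.

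### A.1 Sampling error: proof of Lemma 1

Write $L_M=\nabla_xK_M$. The kernels $K_M$ and $L_M$, and all their derivatives in $M$, are bounded uniformly in $(x,x')$ and locally uniformly in $M$. This follows from (2) for Gaussian inputs, and from exponential decay of the periodized terms on the torus.

Let $\rho=y-f_M(x)$, and let $P$ denote expectation over an independent pair. The normal equations give

$$\lambda f_M(x)=P[K_M(x,\cdot)\rho],\qquad\lambda\nabla f_M(x)=P[L_M(x,\cdot)\rho^\top].$$

The map $M\mapsto f_M\in L^2$ is smooth. It follows that $f_M$, $\nabla f_M$ and their $M$-derivatives are bounded pointwise by $C\|g\|_2$. They are linear in $g$, which proves the claims about $G$.

Let $P_n$ be the empirical measure, $\|\cdot\|_n$ its $L^2$ norm, and $e=f_{n,M}-f_M$. Subtracting the population equations from the empirical ones gives

$$
\begin{aligned}
\lambda e(x)+P_n[K_M(x,\cdot)e]&=A(x):=(P_n-P)[K_M(x,\cdot)\rho],\\
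\lambda\nabla e(x)+P_n[L_M(x,\cdot)e^\top]&=B(x):=(P_n-P)[L_M(x,\cdot)\rho^\top].
\end{aligned}
$$

At $x=x_i$, condition on the $i$th pair. The other summands are independent and centered, and the $i$th contributes $O((1+|y_i|)/n)$. Hence, for every partial derivative $\partial^\alpha$ in $M$,

$$\mathbb E\|\partial^\alpha A\|_n^2+\mathbb E\|\partial^\alpha B\|_n^2\le C_\alpha/n.$$

The kernel matrix is positive semidefinite, so the operator acting on $e$ in the first equation has an inverse of norm at most $1/\lambda$. Leibniz's rule and induction on $|\alpha|$ give the same bound for $\partial^\alpha e$. The second equation then gives it for $\partial^\alpha\nabla e$.

Next,

$$G_n-G=(P_n-P)[\nabla f_M\nabla f_M^\top]+P_n[\nabla e\nabla f_M^\top+\nabla f_M\nabla e^\top+\nabla e\nabla e^\top].$$

Thus $\mathbb E\|\partial^\alpha(G_n-G)(M)\|\le C_\alpha n^{-1/2}$, locally uniformly in $M$. By the Sobolev inequality, the $C^1(\mathcal K)$ norm is bounded by a constant times the sum of the $L^1$ norms of finitely many derivatives on a slightly larger region. Taking expectations proves the lemma. ∎

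### A.2 The limiting map: proof of Proposition 4

Constants here do not depend on $d$. Let $z=x-x'\sim N(0,2I)$, $q=z^\top Mz/d$ and $u_M=T_Mg$.

*Integration by parts.* Gaussian integration by parts in the first $r$ coordinates of $x'$ gives

$$u_M(x)=-\sum_jd^{\,j}\,\mathbb E_{x'}\bigl[Q_j(\nabla_z)k(q)\bigr].$$

The sign appears because $Q_j$ is odd. To justify the identity, condition on the other coordinates of $x'$. Almost surely $q$ is then bounded away from zero, so the integrand is smooth. Its derivatives are integrable over all of $x'$ by (2), because each fixed negative moment of $q$ is bounded for large $d$, uniformly in $x$. The same argument applies after differentiating the kernel by $\nabla_x$, by $\partial_H$, or by both.

*Expansion.* Since $q$ is quadratic, the chain rule writes a derivative of $k(q)$ as a sum over partitions of the indices into pairs and singletons. A pair contributes $2M_{ii'}/d$ and a singleton contributes $2(Mz)_i/d$. A partition of $2j-1$ indices with $2l+1$ singletons has $j+l$ parts. Therefore

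$$d^{\,j}Q_j(\nabla_z)k(q)=\sum_{l=0}^{j-1}d^{-l}\,k^{(j+l)}(q)\,P_{j,l}\bigl(M_{[r]},(Mz)_{[r]}\bigr),\tag{8}$$

where the polynomials $P_{j,l}$ do not depend on $d$. Wick's formula gives

$$P_{j,0}=2^j\bigl\langle Mz,\ \mathbb E_{\xi\sim N(0,M_{[r]})}\nabla Q_j(\xi)\bigr\rangle.$$

*Estimates.* Let $M\in\mathcal K$ and $\|H\|\le1$. In every fixed moment, the variables $q^{-1}$, $(Mz)_{[r]}$, $(Hz)_{[r]}$ and $|z|/\sqrt d$ are $O(1)$. In the same sense,

$$q-\tau=O(d^{-1/2}),\qquad\partial_Hq-\partial_H\tau=O(d^{-1/2}).$$

By (2) and the mean value theorem, also $k^{(i)}(q)-k^{(i)}(\tau)=O(d^{-1/2})$. In particular, (8) gives $\|u_M\|_2+\|\partial_Hu_M\|_2\le C$.

Now apply $\nabla_z$ to (8). A derivative falling on $k^{(j+l)}(q)$ produces the vector $2Mz/d$, whose length is $O(d^{-1/2})$. Terms with $l\ge1$ carry a factor $1/d$. The only remaining term is $2^jk^{(j)}(q)M\,\mathbb E\nabla Q_j(\xi)$. Applying $\partial_H$ changes none of these orders. Hölder's inequality gives

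$$\|\nabla u_M-\lambda w\|_2+\|\partial_H(\nabla u_M-\lambda w)\|_2\le Cd^{-1/2}.\tag{9}$$

*The ridge solve.* By (2), $|\partial_HK_M|\le C$ and $|L_M|+|\partial_HL_M|\le Cd^{-1/2}$. The identities

$$f_M=(T_M+\lambda)^{-1}u_M,\qquad\partial_Hf_M=(T_M+\lambda)^{-1}\bigl(\partial_Hu_M-(\partial_HT_M)f_M\bigr)$$

show that $f_M$ and $\partial_Hf_M$ are $O(1)$ in $L^2$. Finally,

$$\lambda\nabla f_M(x)=\nabla u_M(x)-\mathbb E_{x'}[L_M(x,x')f_M(x')].$$

The last term and its $H$-derivative are $O(d^{-1/2})$. Hence (9) also holds for $\nabla f_M-w$. Taking outer products proves the proposition. ∎

### A.3 Choosing the teacher

Write $\mathsf M(b)=mI+bb^\top$. To the family $(Q_j)$ associate

$$S=\sum_jc_j(2m)Q_j,\qquad e^{m\nabla^2/2}S=\sum_j\tilde S_j,\qquad V=\sum_j\mathbb E[\zeta^{2j-2}]\,\tilde S_j.$$

Here $\nabla^2$ is the Laplacian, $\tilde S_j$ is homogeneous of degree $2j-1$, and $\zeta\sim N(0,1)$. Each step is a linear bijection on odd polynomials. So every odd polynomial $V$ on $\mathbb R^r$ arises from a teacher.

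A centered Gaussian vector with covariance $\mathsf M(b)_{[r]}$ is the sum of $\zeta b_{[r]}$ and an independent $N(0,mI_r)$ vector. Averaging over the latter applies $e^{m\nabla^2/2}$. Hence $\mathbb E\nabla S(\xi)=\nabla V(b_{[r]})$. Since $\tau(\mathsf M(b))=2m+2|b|^2/d$,

$$w(\mathsf M(b))=\mathsf M(b)\nabla V(b_{[r]})+O(1/d)\tag{10}$$

in $C^1$ on bounded sets of $b$.

The next lemma lets us prescribe the first update independently. Note that $w(I)$ does not depend on $d$.

**Lemma 10 (Prescribing the map and the first step).** *Let $r\ge2$, let $u$ be a unit vector, and let $W_0\subset\{b\in\mathbb R^r:\langle u,b\rangle>0\}$ be compact. Let $V_0$ be smooth near $W_0$ and let $w_0\in\mathbb R^r$. There are teachers with $w(I)=w_0$ whose $V$ is arbitrarily close to $V_0$ in $C^2(W_0)$.*

*Proof.* Cut off $V_0$ inside the half-space and extend it to an odd smooth function. Approximate this function in $C^2$ on a centered ball by a polynomial, and take the odd part. It remains to correct $w(I)$, which is linear in $V$.

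Suppose $V$ is odd and harmonic. Then every $Q_j$ is harmonic. The mean value property gives $\mathbb E_{N(0,I)}\nabla Q_j=0$ for $j\ge2$, so

$$w(I)=\frac{c_1(2)}{c_1(2m)}\nabla V(0).$$

It therefore suffices to find odd harmonic polynomials with a prescribed gradient at zero and arbitrarily small $C^2(W_0)$ norm.

For a unit vector $u'\perp u$, put $\chi(b)=\langle u,b\rangle+\mathrm i\langle u',b\rangle$. The set $\chi(W_0)$ lies in the interior of a closed disk $D$ contained in the open right half-plane. Take a disk $D_0$ about zero that is disjoint from $\pm D$.

Runge's theorem states that a function holomorphic near a compact set with connected complement is a uniform limit of polynomials on that set. Apply it to the function equal to the identity near $D_0$ and to zero near $\pm D$. After taking odd parts and rescaling, we obtain odd polynomials $P$ with $P'(0)=1$ that tend to zero on $\chi(W_0)$, together with their derivatives.

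The real and imaginary parts of $P\circ\chi$ are odd and harmonic. Their gradients at zero are $u$ and $u'$. As $u'$ varies, these vectors span $\mathbb R^r$. ∎

### A.4 The three-block construction: proof of Theorem 5

Let $R$ be the map that preserves directions and satisfies $|R(w)|^2=(|w|^2+\epsilon)^s-\epsilon^s$. It is a smooth diffeomorphism in every dimension, and

$$(ww^\top+\epsilon I)^s=\mathsf M(R(w)).$$

Put $\beta=R\circ w$. Proposition 4 says that $\Phi$ is $C^1$-close to $\mathsf M\circ\beta$.

**The ideal map.** Write $b^{(i)}$ for block $i$ of $b\in\mathbb R^d$. Let $W_i$ be the closed $\varrho$-neighborhood of $\iota_iU$, and let $W=\bigcup_iW_i$. For small $\varrho$, the $W_i$ are disjoint and lie in one open half-space through the origin. The projection of $W$ to $\mathbb R^r$ does not depend on $d$. Choose $a$ so that $\mathcal K$ contains a fixed neighborhood of $I$ and of $\mathsf M(W)$.

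Let $\tilde F=R^{-1}\circ F$. On $W_i$ define

$$V_0(b)=m^{-1}\langle b^{(i+1)},\tilde F(b^{(i)})\rangle,\qquad\Theta(b)=R\bigl(\mathsf M(b)\nabla V_0(b)\bigr).$$

The $C^2$ norm of $\Theta$ is bounded independently of $d$. We claim that for $z\in U$,

$$\Theta(\iota_iz)=\iota_{i+1}F(z),\qquad D\Theta(\iota_iz)h=\iota_{i+1}DF(z)h^{(i)}+\iota_iN(z)h^{(i+1)},\tag{11}$$

for matrices $N(z)$ of norm at most a constant $C_0$.

Indeed,

$$m\nabla V_0(b)=\iota_{i+1}\tilde F(b^{(i)})+\iota_iD\tilde F(b^{(i)})^\top b^{(i+1)}.$$

At $b=\iota_iz$ this vector is orthogonal to $b$, which gives the first identity. The derivative of $\mathsf M(b)\nabla V_0=m\nabla V_0+\langle b,\nabla V_0\rangle b$ at that point is

$$h\longmapsto\iota_{i+1}D\tilde F\,h^{(i)}+\iota_i\Bigl(D\tilde F^\top h^{(i+1)}+m^{-1}\langle\tilde F+D\tilde F\,z,\ h^{(i+1)}\rangle z\Bigr).$$

At a point of block $i+1$, the derivative of $R$ preserves that block and is a scalar on its orthogonal complement. This proves (11).

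**Approximation.** Fix a small $\eta_1>0$. By Lemma 10 and (10), there is a teacher such that, for large $d$,

$$\beta(I)=\iota_1z_*,\qquad\|\beta\circ\mathsf M-\Theta\|_{C^1(W)}\le\eta_1.$$

The first two derivatives of $\beta$ on $\mathcal K$ are bounded by some $L\ge1$ that does not depend on $d$. Choose $\eta_2\le\eta_1/L$ and put $\eta=\eta_2/2$. For large $d$, Proposition 4 gives $\sup_{\mathcal K}\|\hat\Phi-\mathsf M\circ\beta\|\le\eta_2$.

Define

$$b_{t+1}=\beta(\hat M_t),\qquad E_{t+1}=\hat M_{t+1}-\mathsf M(b_{t+1}),\qquad z_t=b_t^{(t)}.$$

As long as the points $b_t$ lie in $W$, we have $\|E_t\|\le\eta_2$, $\hat M_t\in\mathcal K$, and

$$|b_{t+1}-\Theta(b_t)|\le\eta_1+L\eta_2\le2\eta_1.$$

**Trapping.** We prove by induction that

$$z_t\in U,\qquad|b_t^{(t+1)}|\le3\eta_1,\qquad|b_t-\iota_tz_t|\le3(C_0+1)\eta_1.\tag{12}$$

This holds at $t=1$, and for small $\eta_1$ it implies $b_t\in W$. Expand $\Theta$ about $\iota_tz_t$. The displacement has no component in block $t$, so (11) gives

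$$\bigl|b_{t+1}-\iota_{t+1}F(z_t)-\iota_tN(z_t)b_t^{(t+1)}\bigr|\le C\eta_1^2+2\eta_1\le3\eta_1.$$

Block $t+1$ of this inequality gives $|z_{t+1}-F(z_t)|\le3\eta_1$. Hence $z_{t+1}\in U$, since $F(U)$ is a compact subset of $\operatorname{int}U$. Block $t+2$ gives the second bound in (12). The orthogonal complement of block $t+1$ gives the third.

This closes the induction. Both errors in (7) are $O(\eta_1)$, so a small enough $\eta_1$ proves the theorem. ∎

### A.5 Separation of trajectories: proof of Theorem 9

Take $\ell=3$, identify $\mathbb R^3$ with $\mathbb R\times\mathbb C$, and set

$$U=[\tfrac12,\tfrac32]\times\{\rho e^{\mathrm i\varphi}:9\le\rho\le11\},\qquad F(v,\rho e^{\mathrm i\varphi})=(1,10e^{2\mathrm i\varphi}),\qquad z_*=(1,10).$$

The map $F$ collapses $U$ onto a circle and doubles the angle. We choose small constants in the order $\kappa,c,\eta_1$, then the teacher, then $\theta_0$ and $\eta_2$, and finally $d$. Constants $C$ depend only on $\Theta$.

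**A one-parameter family.** Let $g_0$ be the teacher from Section A.4, with slope $w$. Lemma 10 gives a second teacher $g^\sharp$ whose slope $w^\sharp$ has two properties:

- the vector $DR(w(I))w^\sharp(I)$ is the unit tangent to the circle at $\iota_1z_*$;
- the map $w^\sharp\circ\mathsf M$ is as small as we like in $C^1(W)$.

Put $\beta_\theta=R(w+\theta w^\sharp)$. We may arrange that $(b,\theta)\mapsto\beta_\theta(\mathsf M(b))$ is within $\eta_1$ of $\Theta(b)$ in $C^1(W\times[-1,1])$. Let $L$ now bound the first two derivatives of $\beta_\theta(M)$ in $(M,\theta)$.

Call a family $\hat\Phi_\theta$ *admissible* if it is within $\eta_2$ of $\mathsf M\circ\beta_\theta$ in $C^1(\mathcal K\times[-1,1])$. An AGOP is quadratic in the labels. So for labels that are affine in $\theta$, estimates at $\theta=-1,0,1$ control the whole family and its $\theta$-derivative.

By Proposition 4 and Lemma 1, the population family for $g+\theta g^\sharp$ is admissible with error at most $\eta_2/2$, provided $d$ is large and $g$ is near $g_0$ in $L^2$. The empirical family with labels $y_i+\theta g^\sharp(x_i)$ is then admissible with probability tending to one.

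For $|\theta|\le\theta_0$, the point $b_1=\beta_\theta(I)$ lies in block $1$ and within $\eta_1$ of $\iota_1z_*$. So (12) holds for every admissible family. Let $\varphi_t$ be the angle of $z_t$. Put $b_t^\circ=\iota_t(1,10e^{\mathrm i\varphi_t})$, and let $e_t$ be the positively oriented unit tangent there. Then

$$|b_t-b_t^\circ|\le C\eta_1,\qquad\operatorname{dist}(\varphi_{t+1},2\varphi_t)\le C\eta_1,\tag{13}$$

where $\operatorname{dist}$ is distance modulo $2\pi$.

**Differences of trajectories.** Compare trajectories $(b_t,E_t)$ and $(b_t',E_t')$ in either of two cases.

- (a) They come from two admissible families at $\theta=0$. Put $\nu=\sup_{\mathcal K}\|\hat\Phi_0-\hat\Phi_0'\|/\eta_2$.
- (b) They come from one admissible family at $\theta,\theta'\in[-\theta_0,\theta_0]$. Put $\nu=|\theta-\theta'|$.

Let $D_t=b_t'-b_t$ and $S_t=\max\{\nu,|D_1|,\dots,|D_t|\}$. Admissibility gives $\|E_1'-E_1\|\le\eta_2\nu$ and

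$$\|E_{t+1}'-E_{t+1}\|\le\eta_2\bigl(C|D_t|+\|E_t'-E_t\|+\nu\bigr).$$

By induction, $\|E_t'-E_t\|\le C\eta_2S_t$.

Now write

$$b_{t+1}=\Theta(b_t)+\bigl[\beta_\theta(\mathsf M(b_t))-\Theta(b_t)\bigr]+\bigl[\beta_\theta(\mathsf M(b_t)+E_t)-\beta_\theta(\mathsf M(b_t))\bigr].$$

Suppose $|D_t|\le30c$, so that the segment from $b_t$ to $b_t'$ lies in $W$. Between the two trajectories, the first term changes by $D\Theta(b_t^\circ)D_t+O((c+\eta_1)S_t)$. The second changes by $O(\eta_1S_t)$. The third is $CL\eta_2$-Lipschitz in $(b,\theta)$ and $L$-Lipschitz in $E$, so it changes by $O(L\eta_2S_t)$.

On the circle, $DF$ doubles the tangent and annihilates both normal directions. With (11), (13) and our order of constants, this gives

$$\bigl|D_{t+1}-2\langle e_t,D_t\rangle e_{t+1}-\iota_tN_tD_t^{(t+1)}\bigr|\le\kappa S_t,\qquad\|N_t\|\le C_0.$$

Put $u_t=|\langle e_t,D_t\rangle|$ and $v_t=|D_t^{(t+1)}|$. Whenever $|D_t|\le30c$, we obtain

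$$u_{t+1}\ge2u_t-\kappa S_t,\qquad v_{t+1}\le\kappa S_t,\qquad|D_{t+1}|\le2u_t+C_0v_t+\kappa S_t.\tag{14}$$

In both cases $v_1=0$.

**Part 1.** Apply case (a) to $\Phi$ and $\Phi_n$. Then $D_1=0$, and $\nu=O_{\mathbb P}(n^{-1/2})$ by Lemma 1. From (14),

$$S_t\le\bigl(2+(C_0+1)\kappa\bigr)^t\nu$$

as long as the right side is at most $30c$. Choose $\kappa$ so that $(2+(C_0+1)\kappa)^{1-\gamma}<2$. Since $\sqrt n=2^{\log_4n}$, the bound tends to zero in probability at $t=(1-\gamma)\log_4n$. Finally, $\|M_t-\bar M_t\|\le CS_t$.

**Expansion in the parameter.** In case (b), the choice of $w^\sharp(I)$ gives $u_1\ge0.9\nu$ and $|D_1|\le1.1\nu$ for small $\theta_0$. Thus the inequalities

$$S_t\le2u_t,\qquad v_t\le2\kappa u_t$$

hold at $t=1$. If they hold at time $t$ and $|D_t|\le30c$, then (14) gives

$$u_{t+1}\ge(2-2\kappa)u_t,\qquad v_{t+1}\le2\kappa u_t,\qquad|D_{t+1}|\le\bigl(2+2\kappa(C_0+1)\bigr)u_t.$$

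For small $\kappa$, they therefore hold at time $t+1$. Combining this with (13),

$$\operatorname{dist}\bigl(\varphi_t(\theta),\varphi_t(\theta')\bigr)\le2c\ \text{ for all }t\le T\quad\Longrightarrow\quad|\theta-\theta'|\le C(2-2\kappa)^{-T}.\tag{15}$$

Take $T=\lfloor(1+\gamma/2)\log_4n\rfloor$, and require $(2-2\kappa)^{1+\gamma/2}>2$. The bound in (15) is then $o(n^{-1/2})$.

**From a small gap to $45^\circ$.** Suppose two trajectories satisfying (13) have angular distance below $1$ at time $1$ and at least $c$ at some time $t\le T$. While the distance lies in $[c,1)$, it grows by a factor of at least $3/2$ per step, provided $\eta_1$ is small relative to $c$. So it first reaches $1$ by time $T+O(\log(1/c))$, and it is then at most $2.1$.

For an angular distance $\varphi\in[1,2.1]$, the cosine of the angle between the two points $b_t^\circ$ satisfies

$$\left|\frac{1+100\cos\varphi}{101}\right|\le0.55.$$

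Each metric is within $C\eta_1$ of its matrix $\mathsf M(b_t^\circ)$, whose spectral gap is $101$. The leading eigendirections are therefore more than $45^\circ$ apart. For large $n$, this happens by time $(1+\gamma)\log_4n$.

**Part 2.** Let $h=(g^\sharp(x_i))_{i\le n}$, let $\xi$ be the noise vector, and put

$$\hat\theta=\langle\xi,h\rangle/|h|^2,\qquad y^\circ=y-\hat\theta h.$$

Given the inputs, $\hat\theta$ has law $N(0,\sigma^2/|h|^2)$ and is independent of $y^\circ$. Moreover, $|h|^2/n\to\|g^\sharp\|_2^2\in(0,\infty)$.

Consider the empirical family with labels $y^\circ+\theta h$. It is the earlier empirical family shifted by $\hat\theta=O_{\mathbb P}(n^{-1/2})$, so it is admissible with probability tending to one. It depends only on the inputs and $y^\circ$. Its trajectory at $\theta=\hat\theta$ is the actual trajectory $M_t$.

Condition on the inputs and $y^\circ$, and suppose that this family is admissible. By (15), the set

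$$\{\theta:|\theta|\le\theta_0,\ \operatorname{dist}(\varphi_t(\theta),\bar\varphi_t)<c\ \text{ for all }t\le T\}$$

has diameter $o(n^{-1/2})$, where $\bar\varphi_t$ is the population angle. The conditional density of $\hat\theta$ is at most $|h|/\sigma=O_{\mathbb P}(\sqrt n)$. So with probability tending to one, $\hat\theta$ lies in $[-\theta_0,\theta_0]$ and outside this set. The preceding step gives part 2.

**Part 3.** Let $\theta_n$ be twice the bound in (15), and put $g_n=g+\theta_ng^\sharp$. By (15) for the population family, the two angles differ by more than $2c$ at some time $t\le T$. Hence the trajectories separate as in part 2.

The Kullback–Leibler divergence between the two sample laws is $n\theta_n^2\|g^\sharp\|_2^2/(2\sigma^2)$, which tends to zero. Pinsker's inequality completes the proof. ∎

### A.6 Damped updates: proof of Theorem 7

Take $r=\ell N$ and split $\xi\in\mathbb R^r$ into blocks $\xi_1,\dots,\xi_\ell$ of size $N$. For a symmetric matrix $H$, let $\pi(H)_j$ be the trace of its $j$th diagonal block divided by $N$. For $0\preceq H\preceq I$, put

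$$\mathsf F(H)=\bigoplus_{j=1}^\ell F_j(\pi(H))\,I_N.$$

Matrices of size $r$ are padded with zeros when needed. Fix $\delta'>0$ with $3\delta'\le\min\{\delta/\sqrt\ell,\ 1-\max_{j,z}F_j(z)\}$.

**The teacher.** Choose polynomials $P_j$ with $|P_j^2-F_j|\le\delta'/2$ on the cube. Let $\rho(\xi)=(|\xi_j|^2/N)_{j\le\ell}$. Let $Y:\mathbb R^r\to\mathbb R^r$ be the odd polynomial map whose $j$th block is $P_j(\rho(\xi))\xi_j$.

Suppose $\xi\sim N(0,H_{[r]})$ with $0\preceq H\preceq I$. Then $\rho$ has mean $\pi(H)$, coordinate variances at most $2/N$, and bounded moments. Block $(j,i)$ of the Jacobian of $Y$ is

$$\mathbf 1_{i=j}\,P_j(\rho)I_N+\tfrac2N\,\partial_iP_j(\rho)\,\xi_j\xi_i^\top.$$

Testing against unit vectors shows that the expectation of the second term has norm $O(1/N)$. Thus $\mathbb EDY$ is within $O(N^{-1/2})$ of $\bigoplus_jP_j(\pi(H))I_N$. For large $N$, the matrix $Z(H)=(\mathbb EDY)^\top(\mathbb EDY)$ satisfies $\|Z(H)-\mathsf F(H)\|\le\delta'$, uniformly in $H$.

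Let $\mu>0$ be small. Use $r$ outputs, and give output $i$ the teacher whose polynomial $S$ from Section A.3 is

$$S_i=\frac{\mu}{m\sqrt{s\epsilon^{s-1}}}\ e^{-m\nabla^2/2}\bigl[Y_i(\,\cdot\,/\sqrt\mu)\bigr].$$

For $M=mI+\mu H$ we have $\tau(M)=2m+2\mu\operatorname{tr}H/d$. Formula (6) gives

$$\sum_iw_iw_i^\top=\frac{\mu}{s\epsilon^{s-1}m^2}\,MZ(H)M+O(\operatorname{tr}H/d).$$

Apply Proposition 4 and expand the matrix power about $\epsilon I$. This yields

$$\bigl\|\mu^{-1}(\Phi(M)-mI)-\mathsf F(H)\bigr\|\le\delta'+C\mu+C'\bigl(\operatorname{tr}H/d+d^{-1/2}\bigr).\tag{16}$$

Here $C$ depends only on $(\epsilon,s)$, and $C'$ does not depend on $d$. Choose $\mu$ with $C\mu\le\delta'$, and then $\vartheta>0$ with $C'\vartheta\le\delta'/2$.

**An invariant convex set.** Let

$$\mathcal C=\{H:0\preceq H\preceq I,\ \operatorname{tr}H\le\vartheta d\}.$$

Let $\hat\Phi$ be $\Phi$, or $\Phi_n$ on the event that $\sup_{\mathcal K}\|\Phi_n-\Phi\|$ is sufficiently small. For $H\in\mathcal C$, put $H^+=\mu^{-1}(\hat\Phi(mI+\mu H)-mI)$.

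For large $d$, (16) gives $\|H^+-\mathsf F(H)\|\le3\delta'$. Hence $H^+\preceq I$. Also $H^+\succeq0$, because an AGOP is positive semidefinite.

The matrix $(\sum_iw_iw_i^\top+\epsilon I)^s-mI$ has rank at most $r$ and bounded norm. Proposition 4 therefore gives

$$\operatorname{tr}H^+/d\le O(d^{-1/2})+\mu^{-1}\sup_{\mathcal K}\|\hat\Phi-\Phi\|\le\vartheta.$$

Thus $H^+\in\mathcal C$. Since $\mathcal C$ is convex and contains zero, every damped trajectory stays in $mI+\mu\mathcal C$. With $z(M)=\pi(M-mI)/\mu$, the bound $|\pi(H^+)-F(\pi(H))|\le\delta$ gives the claimed recursion.

**Failure of convergence.** Take $\ell=2$, identified with $\mathbb C$. Let $o=(1+\mathrm i)/2$, $\delta=1/20$, and

$$F(z)=o+\frac{e^{\mathrm i\pi/4}}4\cdot\frac{z-o}{\max\{|z-o|,1/8\}}.$$

Suppose $|z_t-o|\ge1/8$, as holds at $t=0$. Let $u$ be the unit vector in the direction of $z_t-o$. Then

$$\langle z_{t+1}-o,u\rangle\ge\frac{1-\alpha_t}8+\alpha_t\Bigl(\frac{\sqrt2}8-\delta\Bigr)\ge\frac18.$$

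So $|z_t-o|\ge1/8$ for all $t$.

On this region, the component of $F(z)-z$ perpendicular to $z-o$ equals $\sqrt2/8$, which exceeds $\delta$. If $z_t$ converged, its increments would eventually have a component of at least $\alpha_t/10$ in one fixed direction. This is impossible when $\sum_t\alpha_t=\infty$. ∎
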